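# Finding Exact Neighbors of In-Distribution Queries Down to the Kissing Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster pruning picks random representatives, attaches every data point to the nearest one, and answers a query from a few clusters. The original analysis proves balance in constant dimension and accuracy under a Gaussian model. We keep one assumption, that the query comes from the same distribution as the $n$ data points, and let that distribution and the norm on $\mathbb R^d$ be arbitrary. Let $\tau^-$ and $\tau^+$ be the largest numbers of unit vectors at mutual distance at least $1-\epsilon$ and $1+\epsilon$, for a small fixed $\epsilon$. These are two variants of the kissing number.

We prove: (1) if $K\tau^-\le n^{1-\epsilon}$, a linear-space refinement of cluster pruning always returns the exact $K$ nearest neighbors, in expected time $O(n^{1-\gamma})$ with $\gamma=\gamma(\epsilon)>0$; (2) with a space blow-up of $(d/\epsilon)^{O(d)}\log^{O(1)}n$, expected time $K\tau^-\,\mathrm{poly}(d,\log n)$ is possible for every $n$; (3) with two extra coordinates and a slightly perturbed norm given by an oracle, every index needs $\Omega(\min(n,\tau^+))$ norm evaluations per query. In Euclidean space $\tau^-$ and $\tau^+$ have the same exponent as $\epsilon\to0$. There, under the non-uniform Orthogonal Vectors hypothesis, the kissing number is the sharp threshold for truly sublinear search by always-correct indexes with polynomial preprocessing.

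**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Nearest Neighbor, Kissing Number, Hubs

## 1. INTRODUCTION

A list $S$ of $n$ points in a $d$-dimensional normed space is to be indexed so that the $K$ points nearest to a query $q$ can be found without a full scan. Chierichetti, Panconesi, Raghavan, Sozio, Tiberi and Upfal [1] studied *cluster pruning* for this task. They showed that random clusters are balanced when $d$ is constant. They also showed that balance can fail once $d=\Omega(\log n)$, the bad input being an error-correcting code arranged around a central group of points. To prove accuracy, they drew both data and queries from a hierarchical mixture of Gaussians. In their experiments centroids were much better leaders than data points, which their analysis did not explain.

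This leaves a basic question. If nothing is known about the data except that queries resemble them, in which dimensions can pruning beat the linear scan? We show that a code around a center is essentially the only obstruction. Once the data outnumber the largest such code by a polynomial factor, exact search takes truly sublinear time and linear space, for every distribution and every norm. Reaching that point requires more than triangle-inequality tests against data points.

### 1.1 The technique

We sample slightly fewer than $n$ representatives and cluster the data around them. A query computes the distance $\rho$ to its $K$-th nearest representative and then reports *all* data points within distance $\rho$. These include the $K$ nearest neighbors.

Points very close to their representative are pruned by the triangle inequality. The others are grouped into *cells*. Each cell has a synthetic *leader*, placed so that few of the cell's points lie far from it in any one of a family of directions. If the query ball stays away from the leader in a suitable Euclidean metric, a hyperplane separates the two, and most of the cell is discarded. Otherwise the whole cell is scanned.

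The analysis shows that the second case is rare. If the ball comes close to the leader in the Euclidean metric, then a theorem of convex geometry shows that it almost touches, in the given norm, one of a few fixed points. The kissing number bounds how many nearly empty balls can almost touch one point.

### 1.2 Clustering and Search Algorithms

Fix $\epsilon\in(0,1/32]$ and put $\lambda=n^{\epsilon/7}$. Cells and their buckets are defined in Section 2.2.

**Algorithm 1: Preprocessing**

1. Choose a list $P$ of $m=\lceil n/\lambda^5\rceil$ representatives from $S$, uniformly without replacement.
2. Attach each $p\in S$ to a nearest representative $c(p)$. Put $\delta(p)=\|p-c(p)\|$, and sort each cluster by $\delta$.
3. For $c\in P$ and $R\in2^{\mathbb Z}$, the *shell* $(c,R)$ consists of the points with $c(p)=c$ and $R/2<\delta(p)\le R$. While a shell has at least $\lambda^4$ unassigned points, extract a cell from them (Lemma 2.6). What remains is the shell's *residue*.

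**Algorithm 2: Processing a query**

1. Compute the distances from $q$ to $P$, and let $\rho$ be the $K$-th smallest. If $\rho=0$, return the $K$ nearest representatives.
2. In the cluster of each $c\in P$, scan the points with $\|q-c\|-\rho\le\delta(p)\le\epsilon\rho/2$.
3. For each shell $(c,R)$ with $\epsilon\rho/2<R<4\rho$ and $\|q-c\|\le\rho+R$, scan the residue and apply Lemma 2.7 to each cell. If the cell is *blocked*, scan all of it. Otherwise scan the buckets that the lemma selects.
4. Return the $K$ nearest points scanned.

### 1.3 Framework and Metrics

We write $B$ for the unit ball of the norm $\|\cdot\|$, and $B(q,r)$ and $B^\circ(q,r)$ for closed and open balls. The Euclidean norm is $|\cdot|$, with unit ball $D$. Points may repeat, and ties are broken arbitrarily.

Queries are *in-distribution* if $q$ is drawn from a Borel probability measure $\mu$, independently of the index, and one of the following holds:

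- (I) $S$ consists of $n$ independent draws from $\mu$.
- (II) $S$ is arbitrary and $\mu$ is uniform on $S$.

The algorithms do not know $\mu$. They are correct on every query, so their competitive recall in the sense of [1] is 1, up to ties. Only the running time is averaged, over the data, the query and the algorithm's coins.

Let $\tau(t)$ be the largest number of unit vectors at mutual distance at least $t$, and put $\tau^\pm=\tau(1\pm\epsilon)$. For Euclidean $\mathbb R^d$ we write $\tau_d(t)$. Then $\tau_d=\tau_d(1)$ is the classical kissing number, and $2^{(0.2075-o(1))d}\le\tau_d\le2^{(0.401+o(1))d}$ [2, 3].

In the upper bounds, real arithmetic, rounding and evaluation of the norm have unit cost. We use coordinates in which the covariance $\Sigma$ of the uniform measure on $B$ satisfies
$$I/(2d)\preceq\Sigma\preceq2I/d. \tag{1}$$
For $\ell_p$ norms this is a rescaling. For any other norm, such coordinates can be found once, with high probability, in time polynomial in $d$ and in the logarithm of the ratio of given outer and inner radii of $B$ [4]. Condition (1) implies $(2d)^{-1/2}D\subseteq B\subseteq3\sqrt d\,D$ [4].

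Implied constants may depend on $\epsilon$, but not on $d$, $K$, $\mu$ or the norm. We assume that $n$ is large in terms of $\epsilon$.

### 1.4 Results

**Linear space.** If $K\tau^-\le n^{1-\epsilon}$, Algorithm 2 answers in-distribution queries exactly in expected time $O(n^{1-\gamma})$, with $O(n)$ extra words and $O(n^{2-\gamma})$ preprocessing (Theorem 2.8). For fixed $K$ and $\beta>0$, this covers $n\ge(3+\beta)^d$ in every norm and $n\ge\tau_d^{1+\beta}$ in Euclidean space. In the same ranges, the exact $K$-nearest-neighbor graph of *any* $n$ points can be built in truly subquadratic expected time. No bound depends on the spread of the data, that is, on the ratio of the largest to the smallest distance.

**More space.** For every $n$, in-distribution queries can be answered exactly in expected time $K\tau^-\,\mathrm{poly}(d,\log n)$, using space $n(d/\epsilon)^{O(d)}\log^{O(1)}n$ (Theorem 2.10). In Euclidean space, for any fixed $\beta>0$, the time is $K\tau_d^{1+\beta}\log^{O(1)}n$ and the space is $2^{O(d)}n\log^{O(1)}n$.

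**Lower bounds.** If the norm is extended by two coordinates, slightly perturbed and given by an oracle, then $\Omega(\min(n,\tau^+))$ evaluations per query are necessary, whatever the preprocessing budget (Theorem 3.1). For the Euclidean norm itself, the non-uniform Orthogonal Vectors hypothesis rules out always-correct, truly sublinear search with polynomial preprocessing at $n=\tau_d$ (Theorem 3.2). So both Euclidean upper bounds have the right dependence on $\tau_d$, even though its growth rate is unknown. Finally, at $n=(4/3)^d$, where Theorem 2.8 already applies, triangle-inequality tests against data points can fail to prune almost every point (Theorem 3.3).

**Limitations.** The exponent $\gamma=\epsilon^{O(1)}$ is small, and we make no claim of practical speed. For general norms $\tau^-$ and $\tau^+$ can differ exponentially: the cube has $\tau^-\ge3^d-1$ and $\tau^+=2^d$. We claim a sharp threshold only in the Euclidean case.

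### 1.5 Related prior work

The closest earlier work is Clarkson's [5], which also uses random samples and queries exchangeable with the data. Its bounds involve a packing constant of the space and the logarithm of the spread. All nearest neighbors can be found in $O(n\log n)$ time in fixed dimension [6, 7], with constants at least exponential in $d$. Other analyses of exact search assume a growth condition [8, 9] or a regular distribution [10, 11]. In dimension $O(\log n)$, sublinear exact search is known for special norms such as $\ell_\infty$ [12]. For general norms in high dimension, the data structure of [13] has an approximation factor that grows with $d$. Black and So [14] show that the kissing number governs a different problem, learning a hidden point set from a nearest neighbor oracle. We know of no earlier result identifying it as the threshold, or the cost, of exact search.

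Several ingredients are borrowed.

- Bounding nearest-neighbor in-degrees by cones or kissing numbers goes back to Stone [15] and to Miller, Teng, Thurston and Vavasis [16]. Lemma 2.1 is a Besicovitch-type covering argument, as in Füredi and Loeb [17].
- Removing dense caps and recentering is due to Andoni and Razenshteyn [18]. The buckets are a form of multi-index hashing [19].
- Rothvoss and Venzin [20] passed from a general norm to an ellipsoid at cost $2^{\kappa d}$ in order to solve lattice problems. We use the same idea, through [21, 22].
- The tables of Section 2.4 resemble approximate Voronoi diagrams [23].
- The hard instances refine Theorem 2.1 of [1]. Appending a code to a hard bichromatic instance appears in [24], and the hardness we start from is Chen's [25]; see also [26]. Pestov [27] proved related lower bounds for metric trees.

## 2. THEORETICAL ANALYSIS

Section 2.1 bounds how often query balls can crowd around one point. Section 2.2 builds the cells. Section 2.3 combines the two, and Section 2.4 trades space for time.

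### 2.1 Hubs and kissing numbers

We use the following inequality twice. If $\|u\|\ge\|v\|>0$, then moving $u$ radially to norm $\|v\|$ gives
$$\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|\ge\frac{\|u-v\|-\|u\|+\|v\|}{\|v\|}. \tag{2}$$

**LEMMA 2.1.** *Let $Y$ be compact, $r:Y\to(0,\infty)$ continuous, $z\in\mathbb R^d$ and $\xi\ge0$. Suppose that $\|y-z\|\le r(y)+\xi$ and $r(y)\ge2\xi/\epsilon$ for all $y\in Y$. Then $Y$ is covered by at most $\tau^-+1$ of the balls $B^\circ(y,r(y))$, $y\in Y$.*

PROOF. Take $z=0$ and let $r_0=\min r$, so that $\xi\le\epsilon r_0/2$. Repeatedly select an uncovered point of largest norm and add its ball. Such a point exists because the uncovered set is compact.

If $u$ is selected before $v$, then $\|u\|\ge\|v\|$ and $\|u-v\|\ge r(u)\ge r_0$. Hence at most one selected point has norm below $r_0/2$. For any two of the others, $\|u-v\|\ge r(u)\ge\|u\|-\xi$, so (2) shows that their directions are at distance at least $1-\xi/\|v\|\ge1-\epsilon$. There are at most $\tau^-$ such directions. □

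Let $P$ be a uniformly random sublist of $S$ of size $m\ge K$, and let $\rho(q)$ be the distance from $q$ to its $K$-th nearest member. Put $\sigma=8K\ln n/m$. Call $q$ *typical* if $\mu(B^\circ(q,\rho(q)))\le\sigma$. Call a pair $(z,\xi)$ a *hub* for $q$ if
$$\rho(q)>0,\qquad\rho(q)\ge2\xi/\epsilon,\qquad\|q-z\|\le\rho(q)+\xi.$$

**LEMMA 2.2.** *(a) An in-distribution query is typical with probability at least $1-1/n$. (b) For every $P$, $z$ and $\xi$, the typical queries for which $(z,\xi)$ is a hub have $\mu$-measure at most $\sigma(\tau^-+1)$.*

PROOF. (a) Assume $\sigma<1$ and fix $q$. Let $t$ be the largest radius with $\mu(B^\circ(q,t))\le\sigma$. Then $\mu(B(q,t))\ge\sigma$. The number of members of $P$ in $B(q,t)$ is binomial in case (I) and hypergeometric in case (II), with mean at least $8K\ln n$. By the Chernoff bound it is below $K$ with probability at most $1/n$. If it is at least $K$, then $\rho(q)\le t$ and $q$ is typical.

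(b) The set in question is Borel, and $\rho$ is 1-Lipschitz. By Lemma 2.1, each compact subset is covered by $\tau^-+1$ balls of measure at most $\sigma$. The claim follows by inner regularity of $\mu$. □

The slack $\xi$ is fixed, while $\rho(q)$ may be arbitrarily large. This is why the spread never appears in our bounds.

**LEMMA 2.3.** *In every norm, $e^{\epsilon d/2}-1\le\tau^-\le\big((3-\epsilon)/(1-\epsilon)\big)^d$.*

PROOF. Take a maximal $(1-\epsilon)$-separated set of unit vectors. The balls of radius $1-\epsilon/2$ around its points cover $\{x:1-\epsilon/2\le\|x\|\le1\}$. Comparing volumes gives $\tau^-+1\ge(1-\epsilon/2)^{-d}\ge e^{\epsilon d/2}$. For the upper bound, the open balls of radius $(1-\epsilon)/2$ around a separated set are disjoint and lie in a ball of radius $(3-\epsilon)/2$. □

**LEMMA 2.4.** *In Euclidean space, $\tau_d(1+\epsilon)\ge e^{d/10}$, and for every $j\ge0$,*
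$$\tau_{d+j}(1-\epsilon)\le2(3/\epsilon)^je^{6\sqrt\epsilon\,d}\,\tau_d(1+\epsilon).$$
*In particular, $\tau_d(1-\epsilon)\le2\tau_d^{1+60\sqrt\epsilon}$ and $\tau_d(1+\epsilon)\ge\frac12\tau_d^{1-60\sqrt\epsilon}$.*

PROOF. A maximal $(1+\epsilon)$-separated set covers the sphere by caps of the form $\langle x,v\rangle\ge0.46$. Each has measure at most $e^{-0.46^2d/2}\le e^{-d/10}$, which proves the first claim.

Now take a $(1-\epsilon)$-separated set of unit vectors in $\mathbb R^{d+j}$. For at least an $(\epsilon/3)^j$ fraction of them, the last $j$ coordinates lie in one ball of radius $\epsilon$. The first $d$ coordinates of these vectors form a $(1-3\epsilon)$-separated set $V\subseteq D$.

Let $\theta=\sqrt{8\epsilon}\le1/2$, and let $z$ be uniform in $\theta D$. Fix $x\in V$. With probability at least $\frac12(1-\theta)^d\ge\frac12e^{-6\sqrt\epsilon d}$, we have $z=\theta(\theta x+(1-\theta)u)$ for some $u\in D$ with $\langle x,u\rangle\ge0$. In that case
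$$|x-z|^2\le(1-\theta^2)^2+\theta^2(1-\theta)^2\le1-\theta^2.$$
So some ball of radius $R=1-4\epsilon$ contains a $\frac12e^{-6\sqrt\epsilon d}$ fraction of $V$. These points are at mutual distance at least $1-3\epsilon\ge(1+\epsilon)R$. By (2), their directions from the center are $(1+\epsilon)$-separated, so there are at most $\tau_d(1+\epsilon)$ of them.

The last two inequalities follow by taking $j=0$ and using $e^d\le\tau_d^{10}$. □

### 2.2 Cells and their leaders

We need one deep result. Giannopoulos and Milman [21, Theorem 16 of the arXiv version] proved the following, assuming that isotropic constants are bounded. Klartag and Lehec [22] have since proved that assumption.

> If the uniform measure on a symmetric convex body $B_0\subset\mathbb R^d$ has identity covariance and $1\le k\le d$, then $D$ is covered by $2^k$ translates of $Ck^{-1/2}(d/k)\log(e+d/k)\,B_0$, where $C$ is universal.

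Their statement concerns the centroid body $Z_d$, which is contained in $B_0$.

**LEMMA 2.5.** *Under (1), for each $\kappa\in(0,1)$ there is $T=O(\kappa^{-2})$, with $T\ge1$ depending only on $\kappa$, such that $B$ is covered by $2e^{\kappa d}$ translates of $TD$, and $D$ by $2e^{\kappa d}$ translates of $TB$.*

PROOF. By (1) and Markov's inequality, $B'=B\cap2D$ has at least half the volume of $B$. Put $t=\kappa/2$. For $x\in B$ the set $tx+(1-t)B'$ lies in $B$, and two such sets are disjoint if $|x-x'|>4/t$. So a maximal set of points of $B$ at mutual Euclidean distance more than $4/t$ has at most $2(1-t)^{-d}\le2e^{\kappa d}$ members. This gives the first cover.

For the second, apply the quoted result to $B_0=\Sigma^{-1/2}B$ with $k=\lceil\kappa d\rceil$, and use $\Sigma^{1/2}D\supseteq(2d)^{-1/2}D$. It follows that $D$ is covered by $2^k\le2e^{\kappa d}$ translates of $\sqrt2\,C\kappa^{-3/2}\log(e+1/\kappa)B$. □

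**Parameters.** For the rest of this subsection and the next, assume $K\tau^-\le n^{1-\epsilon}$. Lemma 2.3 then gives $d\le(2/\epsilon)\ln n$. Take $\kappa=\epsilon^2/15$, so that both covers in Lemma 2.5 have at most $2n^{2\epsilon/15}\le\lambda$ members. Put
$$\eta=\frac\epsilon{16T},\qquad\alpha=\frac\eta{4\sqrt a},\qquad\zeta=\frac\alpha{2T},\qquad g=\lambda^{\zeta^2}.$$
Here $a=O(\epsilon^{-2}\log(1/\epsilon))$ is an integer large enough that $\frac2{\epsilon a}\ln(7/\zeta)\le\epsilon/7$. Thus $T$, $a$, $\eta$, $\alpha$ and $\zeta$ depend only on $\epsilon$.

Split the coordinates into at most $a$ *blocks* of length at most $\lceil d/a\rceil$. For block $i$, of length $b$, let $\Gamma_i$ be the set of points of $(\zeta/\sqrt b)\mathbb Z^b$ in the Euclidean unit ball. Rounding toward zero moves any point of that ball to a point of $\Gamma_i$ within distance $\zeta$. By a volume bound, $|\Gamma_i|\le(7/\zeta)^b=O(\lambda)$.

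A *cell at scale $R$* is a set $U$ of data points together with a *leader* $\ell\in\mathbb R^d$ such that

- $U\subseteq\ell+2TR\,D$, and
- for every Euclidean unit vector $w$ supported on one block, at most $|U|/g$ points $x\in U$ satisfy $\langle w,x-\ell\rangle\ge2\alpha R$.

For each block $i$, we file $x\in U$ in the *bucket* of the point $u\in\Gamma_i$ obtained by rounding $(x-\ell)_i/(2TR)$. Then $|2TRu-(x-\ell)_i|\le\alpha R$. Each point lies in at most $a$ buckets.

**LEMMA 2.6.** *Any $\lceil\lambda^4\rceil$ points of $B(c,R)$ contain a cell at scale $R$ with at least $\lambda^2$ points. It can be found in time $O(\lambda^8d)$.*

PROOF. Rescale so that $R=1$. By Lemma 2.5, some translate of $TD$ holds $\lambda^3$ of the points. So one of the points, $\ell$, has a set $U$ of at least $\lambda^3$ of them within Euclidean distance $2T$. Find it by brute force.

Now repeat the following step. If some $u\in\Gamma_i$ has $\langle u,x-\ell\rangle\ge\alpha$ for more than $|U|/g$ points $x\in U$, keep only those points and replace $\ell$ by $\ell+\alpha u$. Each surviving point satisfies
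$$|x-\ell-\alpha u|^2\le|x-\ell|^2-2\alpha^2+\alpha^2=|x-\ell|^2-\alpha^2.$$
The set $U$ never becomes empty, so there are at most $(2T/\alpha)^2=\zeta^{-2}$ steps. At the end $|U|\ge\lambda^3g^{-\zeta^{-2}}=\lambda^2$, and still $U\subseteq\ell+2TD$.

Given a unit vector $w$ on block $i$, choose $u\in\Gamma_i$ within $\zeta$ of it. Then $\langle w,x-\ell\rangle\ge2\alpha$ implies $\langle u,x-\ell\rangle\ge2\alpha-2T\zeta=\alpha$. Since no further step is possible, this holds for at most $|U|/g$ points. □

**LEMMA 2.7.** *Let $(U,\ell)$ be a cell of a shell $(c,R)$ examined in step 3 of Algorithm 2, and let $Q=B(q,\rho)$. In time $\lambda\,\mathrm{poly}(d)$ one can either*

1. *find a point of $Q$ within Euclidean distance $2\eta R$ of $\ell$, in which case we call the cell* blocked, *or*
2. *select buckets that cover $U\cap Q$ and have total size at most $a|U|/g$.*

PROOF. Rescale so that $R=1$ and translate so that $\ell=0$. Let $z^*$ be the point of $Q$ of least Euclidean norm, and put $\nu=\eta^2/(4T)$. Convex optimization with a membership oracle [28] finds $z\in Q$ with $|z|^2\le|z^*|^2+\nu^2$. This takes time $\mathrm{poly}(d)$, because $|q|$, the outer radius of $Q$ and the reciprocal of its inner radius are all polynomially bounded in $d$. If $|z|\le2\eta$, the cell is blocked.

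Suppose $|z|>2\eta$. Every $x\in Q$ satisfies $\langle z^*,x\rangle\ge|z^*|^2$. Taking $x=z$ gives $|z-z^*|\le\nu$. For $x\in U\cap Q$ we have $|x|\le2T$, and hence
$$\langle z,x\rangle\ge|z^*|^2-2T\nu\ge|z|^2-\nu^2-2T\nu\ge|z|^2-\eta^2\ge|z|^2/2.$$
So $v=z/|z|$ satisfies $\langle v,x\rangle\ge\eta=4\alpha\sqrt a$.

Let $v_i$ be the part of $v$ in block $i$, and put $w_i=v_i/|v_i|$ when $v_i\ne0$. Since $\sum_i|v_i|\le\sqrt a$, each $x\in U\cap Q$ has $\langle w_i,x\rangle\ge4\alpha$ for some $i$.

In each block with $v_i\neq 0$, select the buckets $u$ with $\langle w_i,2Tu\rangle\ge3\alpha$. They cover $U\cap Q$. Every point in a selected bucket of block $i$ has $\langle w_i,x\rangle\ge2\alpha$, so each block contributes at most $|U|/g$ points. □

### 2.3 The analysis

**THEOREM 2.8.** *For every $\epsilon\in(0,1/32]$ there is $\gamma=\epsilon^{O(1)}>0$ such that the following holds for every norm satisfying (1) and $K\tau^-\le n^{1-\epsilon}$. Algorithm 1 takes time $O(n^{2-\gamma})$ and stores $O(n)$ words besides the data. Algorithm 2 returns $K$ nearest neighbors of every query. For in-distribution queries its expected time is $O(n^{1-\gamma})$.*

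PROOF. Take $\gamma=\epsilon\zeta^2/8$. Note that $K\le m$ and $d=O(\log n)$.

*Preprocessing.* Clustering takes $nm$ norm evaluations. There are at most $n/\lambda^2$ cells, each found in time $O(\lambda^8d)$. Both totals are $O(n^{2-\gamma})$. Each point lies in one sorted list and at most $a$ buckets. Leaders and bucket headers take $O(\lambda+d)$ words per cell, which is $o(n)$ in all.

*Quality of the answer.* The case $\rho=0$ is clear. Otherwise $Q=B(q,\rho)$ contains $K$ representatives, so it suffices to show that every data point $p\in Q$ is scanned. Since $Q$ contains a representative, $\delta(p)\le2\rho$. Also $\|q-c(p)\|\le\rho+\delta(p)$.

If $\delta(p)\le\epsilon\rho/2$, then step 2 scans $p$. If not, the shell of $p$ has $\epsilon\rho/2<\delta(p)\le R<2\delta(p)\le4\rho$ and $\|q-c(p)\|\le\rho+R$. Step 3 therefore examines this shell, and by Lemma 2.7 it scans $p$.

*Costs paid by every query.* We omit polylogarithmic factors.

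- Step 1 and the binary searches within clusters cost $O(m)$.
- Step 3 examines $O(1)$ shells per cluster, so the residues cost $O(m\lambda^4)=O(n/\lambda)$.
- The calls to Lemma 2.7 cost $O(\lambda\cdot n/\lambda^2)=O(n/\lambda)$.
- The selected buckets cost $O(n/g)$.

*The remaining scans.* Fix the index. If step 2 scans $p$, then $(c(p),\delta(p))$ is a hub for $q$.

Next consider a cell with leader $\ell$ at scale $R$. By Lemma 2.5, the set $\ell+2\eta RD$ is covered by at most $\lambda$ balls $B(z_j,\xi)$, where $\xi=2\eta TR=\epsilon R/8$. These balls do not depend on $q$. If the cell is blocked, then $Q$ meets one of them, so $\|q-z_j\|\le\rho+\xi$. Moreover $\rho>R/4=2\xi/\epsilon$. Hence one of the pairs $(z_j,\xi)$ is a hub for $q$.

By Lemma 2.2(b), for each data point, the typical queries that scan it in one of these two ways have measure at most $(\lambda+1)\sigma(\tau^-+1)$. Summing over the data gives
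$$n(\lambda+1)\sigma(\tau^-+1)=O(\lambda^6K\tau^-\log n)=O(n\log n/\lambda).$$
An atypical query costs at most $n\log^{O(1)}n$, and by Lemma 2.2(a) it occurs with probability at most $1/n$. The expected total is $(n/g)\log^{O(1)}n=O(n^{1-\gamma})$. □

**COROLLARY 2.9.** *Fix $K$ and $\beta>0$. There is $\gamma>0$ such that the conclusions of Theorem 2.8 hold for all large $n$ with $n\ge(3+\beta)^d$ in any norm satisfying (1), and for all large $n$ with $n\ge\tau_d^{1+\beta}$ in Euclidean space. In these ranges the exact $K$-nearest-neighbor graph of any $n$ points can be computed in expected time $O(n^{2-\gamma})$.*

PROOF. For small enough $\epsilon$, Lemmas 2.3 and 2.4 give $(K+1)\tau^-\le n^{1-\epsilon}$. To build the graph, use case (II) and ask for $K+1$ neighbors of every point. □

### 2.4 Trading space for time

With more space, the scheme can be applied recursively and the cells replaced by tables. The query time then falls to the kissing number itself.

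**THEOREM 2.10.** *For every norm satisfying (1) and every $K\le n$, there is an index of size $n(d/\epsilon)^{O(d)}\log^{O(1)}n$ that always returns $K$ nearest neighbors and answers in-distribution queries in expected time $K\tau^-\,\mathrm{poly}(d,\log n)$. It can be built in time polynomial in its size. In Euclidean space, $(d/\epsilon)^{O(d)}$ improves to $(1/\epsilon)^{O(d)}$.*

PROOF. Let $S_0\subset\dots\subset S_L=S$ be prefixes of a random ordering of $S$, with $|S_i|=\min(n,2^iK)$. Let $c_j(p)$ be a point of $S_j$ nearest to $p$, and $\delta_j(p)$ its distance from $p$. For $y\in S_j\setminus S_{j-1}$ with $j\ge1$, put $e(y)=\delta_{j-1}(y)$.

Let $\rho_i$ be the distance from $q$ to its $K$-th nearest point of $S_i$. We compute $\rho_0$ by scanning $S_0$. Stage $i$ starts from $\rho=\rho_i$ and finds
$$F_i=S_{i+1}\cap B(q,\rho_i),$$
which determines $\rho_{i+1}$ and, at the last stage, the answer. If $\rho_i=0$ we stop.

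*Tables.* Put $\theta=\epsilon/16$. For each $R\in(1+\theta)^{\mathbb Z}$, tile space with cubes of diameter at most $\theta R$ in the given norm. Under the key consisting of $i$, $R$ and a cube with center $x$, store every $y\in S_{i+1}\setminus S_0$ with
$$\epsilon R/(8L)<e(y)<4R\qquad\text{and}\qquad\|x-y\|\le(1+5\theta)R.$$
Only nonempty entries are kept. At each stage a point is stored for $O(\log(L+1))$ values of $R$. For each $R$ it lies in $(d/\epsilon)^{O(d)}$ entries, by the inclusions following (1). In Euclidean space a volume bound gives $(1/\epsilon)^{O(d)}$.

For each stage $i$ and each $y$, we also list the points $p\in S_{i+1}$ with $y=c_j(p)$ for some $j\le i+1$, sorted by $\|p-y\|$.

*Stage $i$.* Choose $R$ with $R/(1+\theta)<\rho\le R$. The *anchors* are the points of $S_0$, the points of $F_0,\dots,F_{i-1}$, and the points stored under $i$, $R$ and the cube containing $q$. For each anchor $y$, scan the points $p$ on its list with
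$$\|q-y\|-\rho\le\|p-y\|\le\epsilon\rho/2.$$

*Correctness.* Let $p\in F_i$, and put $t_j=\epsilon\rho(L-j)/(4L)$. Let $j$ be the first index with $\delta_j(p)\le t_j$. Then $j\le i+1$, since $\delta_{i+1}(p)=0$. The point $y=c_j(p)$ satisfies $\|p-y\|\le\epsilon\rho/4$ and $\|q-y\|\le\rho+\|p-y\|\le(1+4\theta)\rho$. So $p$ is scanned provided that $y$ is an anchor.

This is clear if $j=0$. Otherwise
$$\delta_{j-1}(y)\ge\delta_{j-1}(p)-\|p-y\|>t_{j-1}-t_j=\epsilon\rho/(4L).$$
Hence $y\notin S_{j-1}$ and $e(y)>\epsilon R/(8L)$. If $e(y)<4\rho$, then $y$ is in the table entry that the query reads. If $e(y)\ge4\rho$, then
$$\rho_{j-1}\ge e(y)-\|q-y\|\ge2\rho\ge\|q-y\|.$$
In that case $j-1<i$ and $y\in F_{j-1}$.

*Cost.* Apply Lemma 2.2 with $P=S_i$, so that $\sigma=8K\ln n/|S_i|$. Each piece of work at stage $i$ is charged to a hub.

- A point $y$ read from the table at scale $R$ has $\|q-y\|\le(1+6\theta)R\le\rho+7\theta R$, and $\rho\ge7R/8$. So $(y,7\theta R)$ is a hub for $q$.
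- If $p$ is scanned from the list of $y$, then $(y,\|p-y\|)$ is a hub for $q$.
- If $p\in F_i$, then $(p,0)$ is a hub for $q$. This pays for using $p$ as an anchor at later stages.

The index determines $O(L|S_{i+1}|)$ pairs that can be charged at stage $i$, and $|S_{i+1}|\le2|S_i|$. So typical queries contribute $O(LK\tau^-\log n)$ charges per stage in expectation. Each charge accounts for $\mathrm{poly}(d,\log n)$ time, and the anchors in $S_0$ add $K\,\mathrm{poly}(d,\log n)$. A query is atypical at some stage with probability at most $L/n$, and it then costs at most $n\,\mathrm{poly}(d,\log n)$. □

## 3. LOWER BOUNDS

Throughout this section $K=1$. The first two bounds use the same distribution. It has $k\le n$ *outer sites*, which are tiny finite sets placed at the points of a spherical code, and $k$ *inner sites*, which are single points near the center of the code. Take $\lfloor n/k\rfloor$ distant translates of this configuration. The measure $\mu$ picks a site uniformly among all translates, and then a uniform point of that site.

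Each site has mass $s\in[1/(2n),1/n]$. For large $n$, a given outer site contains no data point while a given inner site contains one with probability
$$(1-s)^n-(1-2s)^n\ge0.22. \tag{3}$$

### 3.1 Norms given by an oracle

**THEOREM 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with $d\ge2$, let $k=\min(n,\tau^+)\ge100$, and let $N\ge1$ be any integer. There are a distribution $\mu$ on $\mathbb R^{d+2}$ and a finite family of norms, each within a factor $1+\epsilon$ of $(\|x\|^2+|y|^2)^{1/2}$, with the following property. Suppose an index accesses the norm only by evaluation, makes at most $N$ evaluations in preprocessing, and for each norm in the family answers in-distribution queries exactly with probability at least $0.99$. Then for some norm in the family it makes $\Omega(k)$ evaluations per query in expectation.*

PROOF. For small $h>0$, the norm $\|(x,y)\|_0=(\|x\|^2+h^2|x|^2+|y|^2)^{1/2}$ is strictly convex. Choose disjoint outer sites $A_1,\dots,A_k$, each consisting of $N$ points of $\mathbb R^d\times\{0\}$ with $\|\cdot\|_0=1$, so that points of different sites are more than $1+\epsilon/2$ apart. The inner sites are $p_j=(0,he_j)$, where $e_1,\dots,e_k$ are distinct points of an open unit half-circle.

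As $q$ ranges over the outer points, the vectors $\pm(q-p_j)$ are distinct and all have norm $\omega=\sqrt{1+h^2}$. Let $f_{q,j}$ be a functional of dual norm one with $f_{q,j}(q-p_j)=\omega$. By strict convexity and compactness, for small $\xi>0$ the cones
$$C_{q,j}=\{z:(1+\xi)|f_{q,j}(z)|>\|z\|_0\}$$
are pairwise disjoint. For each map $\pi$ from outer points to $\{1,\dots,k\}$, define
$$\|z\|_\pi=\max\Big(\|z\|_0,\ (1+\xi)\max_{q,\ j\ne\pi(q)}|f_{q,j}(z)|\Big).$$
Then $\|q-p_j\|_\pi$ equals $\omega$ if $j=\pi(q)$, and $(1+\xi)\omega$ otherwise. Take $h$ and $\xi$ small enough that $(1+\xi)\omega<1+\epsilon/2$ and all these norms are within the stated factor. Since the cones are disjoint, each evaluation can be answered from at most one question of the form "is $\pi(q)=j$?".

Choose $\pi$ uniformly at random. By (3), with probability at least $0.11$ the query is a translate of an outer point $q$, its site is empty, and the corresponding translate of $p_{\pi(q)}$ is a data point. That point is then the nearest neighbor. So the index identifies $\pi(q)$ with probability at least $0.1$.

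The probability that preprocessing asked about this $q$ is at most $N/(2kN)\le0.01$. If it did not, $\pi(q)$ is still uniform. Then $k/100$ questions and one guess identify it with probability at most $1/100+1/k\le0.02$. Hence the query makes more than $k/100$ evaluations with probability at least $0.07$. □

### 3.2 Euclidean space

The Orthogonal Vectors hypothesis says that for every $\beta>0$ there is $C$ such that no $O(N^{2-\beta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair. Its *non-uniform* version also excludes randomized algorithms with advice depending only on $N$. We need the advice only to supply an optimal spherical code.

Chen [25, Theorem 1.14] reduces Orthogonal Vectors to computing $\max_{u\in U,v\in V}\langle u,v\rangle$, where $U$ and $V$ are lists of $N$ integer vectors with $O(\log N)$-bit entries in dimension $j=2^{O(\log^*N)}$. A truly subquadratic algorithm for this problem refutes the hypothesis. The next theorem is for the word RAM, with coordinates of $O(\log n)$ bits.

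**THEOREM 3.2.** *Assume the non-uniform Orthogonal Vectors hypothesis, and let $\gamma>0$. Even when restricted to $n=\tau_d$ points in Euclidean $\mathbb R^d$:*

1. *no always-correct index with polynomial preprocessing answers in-distribution queries in expected time $O(n^{1-\gamma})$ for all distributions;*
2. *no algorithm finds all nearest neighbors in time $O(n^{2-\gamma})$.*

PROOF. We may assume $\gamma<1$. Suppose an index as in (1) exists, with preprocessing time $O(n^C)$ for some $C\ge2$. Take an instance $U,V$ whose vectors have length at most $H=N^{O(1)}$. Put $k=\lceil N^{1/(2C)}\rceil$, and choose $\epsilon$ with $60\sqrt\epsilon\le\gamma/4$.

Let $d$ be least with $\tau_d(1+\epsilon)\ge2k$, and let $n=\tau_{d+j}$. Lemma 2.4 gives $d\le10\ln(2k)+1$. Applying that lemma in dimension $d-1$ with $j+1=o(\log k)$ extra coordinates gives
$$2k\le n\le k^{1+\gamma/4+o(1)}.$$
The advice consists of $d$, $n$, and $k$ points $a_1,\dots,a_k$ of a $(1+\epsilon)$-separated set of unit vectors, each rounded with error at most $\epsilon/10$.

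Choose powers of two $h\in(\epsilon/(20H),\epsilon/(10H)]$ and $h'\in(h/(2H^2),h/H^2]$. Define
$$q_{i,u}=(a_i,hu),\qquad p_v=(0,h'v).$$
The point $q_{i,u}$ is within $1+3\epsilon/10$ of every $p_v$, and at least $1+4\epsilon/5$ from every $q_{i',u'}$ with $i'\ne i$. Moreover
$$|q_{i,u}-p_v|^2=|q_{i,u}|^2-2hh'\langle u,v\rangle+h'^2|v|^2,$$
and the last term lies in $[0,hh']$. Since the inner products are integers, a nearest $p_v$ maximizes $\langle u,v\rangle$.

Split $V$ into groups of $k$ vectors. For each group, form $\mu$ with outer sites $\{q_{i,u}:u\in U\}$ and with the points $p_v$ of the group as inner sites. Sample $n$ points and build the index. For every $u\in U$, query $q_{i,u}$ with a random $i$ in a random translate.

By (3), the answer is a best partner of $u$ in the group with probability at least $0.22$. Averaged over $u$, these queries follow $\mu$ conditioned on an event of probability $1/2$, so their mean expected cost is $O(n^{1-\gamma})$. Repeat $O(\log N)$ times with fresh samples and keep the best pair. This finds the maximum with high probability, in expected time
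$$O\big((N/k)(n^C+Nn^{1-\gamma})\log N\big)=N^{2-\Omega(1)}.$$

For (2), split $U$ into groups of $k$ as well. For each pair of groups, take the points $q_{i,u_i}$ and $p_v$, and pad to $n$ points with copies of some $p_v$. Computing all nearest neighbors gives the best partner of each $u_i$. The total time is $O((N/k)^2n^{2-\gamma})=N^{2-\Omega(1)}$. □

### 3.3 Data points as leaders

An index whose leaders are data points usually discards a point $p$ when some other data point $c$ certifies, by the triangle inequality, that $p$ lies beyond the nearest neighbor. We show that such tests cannot reach the threshold. Since $4/3>2^{0.415}$, Corollary 2.9 applies to the following input.

**THEOREM 3.3.** *Let the query and $n=\lfloor(4/3)^d\rfloor$ data points be independent and uniform on the Euclidean unit sphere, and let $r$ be the nearest neighbor distance. With probability $1-o(1)$ as $d\to\infty$, all but $o(n)$ data points $p$ satisfy*
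$$\big||q-c|-|p-c|\big|<r\quad\text{for every other data point }c.$$

PROOF. Fix one data point $p$. With probability $1-o(1)$ we have $|\langle q,p\rangle|\le0.01$. The projection of another data point onto the span of $q$ and $p$ has squared length above $0.44$ with probability $0.56^{(d-2)/2}=o(1/n)$.

So with probability $1-o(1)$, for every other data point $c$, the numbers $x=\langle c,p\rangle$ and $y=\langle c,q\rangle$ satisfy $x^2+y^2\le0.44\cdot1.01<4/9$. In particular $r\ge\sqrt{2/3}>0.81$.

For $|t|\le2/3$ we have $1-0.64|t|\le\sqrt{1-t}\le1+0.5|t|$. By Cauchy–Schwarz,
$$\big|\sqrt{2-2y}-\sqrt{2-2x}\big|\le\sqrt2\cdot\tfrac23\sqrt{0.64^2+0.5^2}<0.77.$$
Thus each $p$ fails the stated property with probability $o(1)$, and Markov's inequality completes the proof. □
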